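# SR1 Accelerates Without Momentum: Global $\mathcal O(1/k^2)$ Convergence of Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton methods with a dimension-free $\mathcal O(1/k^2)$ guarantee on convex problems either add Nesterov's momentum or assume that the Hessian approximation is accurate. We show that neither is necessary. The symmetric rank-one (SR1) update, combined with a closed-form stepsize and a forgetting factor, converges globally at the rate $\mathcal O(1/k^2)$ on semi-strongly self-concordant functions. The method is monotone and affine-invariant, and uses one gradient and no line search per iteration. This answers a question of Agafonov et al. (2025). A cubically regularized version has the same rate on convex functions with Lipschitz Hessian. Under strong convexity it attains the accelerated linear rate, without knowing the modulus, and converges superlinearly. Merging old gradients gives limited-memory methods that keep the $\mathcal O(1/k^2)$ rate for every memory size and find an $\varepsilon$-stationary point of a nonconvex function with $\mathcal O(\varepsilon^{-7/4})$ gradients.

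## 1 Introduction

A Quasi-Newton (QN) method minimizes a function $f:\mathbb R^d\to\mathbb R$ by the iteration
$$
x_{k+1}=x_k-\eta_kH_k\nabla f(x_k), \tag{1}
$$
where $B_k=H_k^{-1}$ is a Hessian approximation built from differences of iterates and gradients. On quadratics the classical updates are closely related to conjugate gradients, so they are fast without any momentum term. That connection is lost on other functions, and the global theory is much weaker.

For BFGS, Powell (1976) proved asymptotic convergence on convex functions. Explicit rates are recent, both with strong convexity (Jin et al., 2024) and without it (Ding et al., 2026). Cubically regularized QN methods converge as $\mathcal O(1/k)$ when the Hessian error is merely bounded, and reach $\mathcal O(1/k^2)$ once Nesterov's extrapolation is added (Kamzolov et al., 2023; Scieur, 2024). The methods of Jiang and Mokhtari (2023) and Mokhtari and Patitucci (2026) also rely on extrapolation. For regularized SR1, Wang et al. (2024, 2025) proved global superlinear rates under growth conditions. These bounds become informative only after a number of iterations that grows with $d$.

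Agafonov et al. (2025) introduced a closed-form stepsize for (1), called the Cubically Enhanced Quasi-Newton (CEQN) stepsize. Assuming $(1-\underline\alpha)B_k\preceq\nabla^2f(x_k)\preceq(1+\overline\alpha)B_k$, they proved
$$
f(x_K)-f(x_*)=\mathcal O\Big(\frac{(\underline\alpha+\overline\alpha)D^2}{K}+\frac{(1+\overline\alpha)^{3/2}LD^3}{K^2}\Big), \tag{2}
$$
where $L$ measures the smoothness of the Hessian and $D$ bounds the distance to the minimizer. They asked whether some approximation scheme reaches $\mathcal O(1/k^2)$ with no extra assumption on its inexactness. The obstacle is that $K\ll d$ secant pairs say nothing about most directions, so $\underline\alpha+\overline\alpha$ cannot be made small.

We answer this question affirmatively. The proof never shows that $B_k$ is close to the Hessian. It shows that every SR1 update shortens the vector $x_k-x_*$ in the $B_k$-norm, and that the gain is largest when the step makes little progress.

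### 1.1 Contributions

- **Acceleration from the matrix update.** We give an SR1 scheme for which (1), with the CEQN stepsize, converges as $\mathcal O((D^2+LD^3)/K^2)$. Only the initial matrix has to bound the Hessian from above (Theorem 1). To our knowledge, this is the first dimension-free accelerated global rate for a secant method without momentum on a general non-quadratic class.
- **Lipschitz Hessians.** A cubic variant converges as $\mathcal O((L_1D^2+L_2D^3)/K^2)$, where $L_1$ and $L_2$ are the Lipschitz constants of the gradient and the Hessian (Theorem 2). The existing method of Wang et al. (2024) has this rate up to a logarithm (Corollary 2).
- **Strong convexity.** The same iteration needs $\mathcal O(\sqrt{L_1/\mu}\,\log(1/\varepsilon)+\sqrt{L_2D/\mu})$ gradients, without restarts or knowledge of $\mu$ (Corollary 1).
- **Adaptivity.** The constant $L$ can be estimated on the fly (Theorem 3).
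- **Limited memory and nonconvex problems.** With any number $m\ge1$ of stored vectors, we obtain the rate $\mathcal O(1/K^2)$ for convex functions and the complexity $\mathcal O(\varepsilon^{-7/4})$ for nonconvex ones (Theorems 4 and 5).

### 1.2 Notation

Throughout, $f\in C^2$ and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\|h\|_B^2=\langle Bh,h\rangle$ and $\|h\|_x=\|h\|_{\nabla^2f(x)}$. The initial sublevel set is $\mathcal L=\{x:f(x)\le f(x_0)\}$. Along a run,
$$
g_k=\nabla f(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,
$$
$$
\Delta_k=f(x_k)-f(x_{k+1}),\qquad \rho_k=-\langle g_{k+1},s_k\rangle,\qquad J_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt .
$$
Thus $y_k=J_ks_k$. When $f$ is convex, we assume that it has a minimizer $x_*$ and put $u_k=x_k-x_*$ and $\delta_k=f(x_k)-f(x_*)$. Every method stops at a zero gradient, so in the analysis all $g_k$ are nonzero.

## 2 Distance Perspective on the SR1 Update

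Suppose that the step solves $\widetilde B_ks_k=-g_k$ for a symmetric matrix $\widetilde B_k$. For iteration (1), this matrix is $B_k/\eta_k$. Its secant residual is then a gradient:
$$
\widetilde B_ks_k-y_k=-g_{k+1}.
$$
The SR1 update of $\widetilde B_k$ therefore takes the form
$$
C_k=\widetilde B_k-\frac{(\widetilde B_ks_k-y_k)(\widetilde B_ks_k-y_k)^\top}{\langle\widetilde B_ks_k-y_k,s_k\rangle}
=\widetilde B_k-\frac{g_{k+1}g_{k+1}^\top}{\rho_k}. \tag{3}
$$
Earlier analyses measure this decrease by a determinant or a trace (Ye et al., 2023; Wang et al., 2024), which introduces the dimension. We evaluate it on the single vector $u_{k+1}$, for which convexity gives $\langle g_{k+1},u_{k+1}\rangle\ge\delta_{k+1}$.

**Lemma 1.** *Let $\widetilde B_ks_k=-g_k$.*

*(a) If $\widetilde B_k\succ J_k$, then $\rho_k=\langle(\widetilde B_k-J_k)s_k,s_k\rangle>0$ and $C_k\succeq J_k$.*

*(b) If $f$ is convex, $\rho_k>0$ and $\Delta_k\ge\frac12\|s_k\|^2_{\widetilde B_k}$, then $\rho_k\le\Delta_k$ and*
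$$
\|u_{k+1}\|^2_{C_k}\le\|u_k\|^2_{\widetilde B_k}-\frac{\delta_{k+1}^2}{\Delta_k}. \tag{4}
$$

Part (a) is standard. Part (b) is the source of acceleration. If the gap stays near $\delta$ for $n$ steps, the decreases $\Delta_k$ sum to at most about $\delta$, so the last terms in (4) sum to at least about $n^2\delta$. A squared distance of size $D^2$ can pay for this only if $\delta\lesssim D^2/n^2$.

To repeat the step, $C_k$ must be enlarged so that it dominates the next Hessian. This gives back part of the gain, and the loss has to be controlled.

### 2.1 SR1 with Forgetting

Our first method applies SR1 to the scaled matrix $\eta_kH_k$ and then mixes the result with $H_0$. The mixing weight depends only on the stepsize and vanishes when $\eta_k=1$.

> **Algorithm 1: SR1 with the CEQN stepsize**
>
> **Requires:** $x_0\in\mathbb R^d$, $H_0=B_0^{-1}\succ0$, $L>0$. For $k=0,1,\dots$:
>
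> 1. $\eta_k=\dfrac{2}{1+\sqrt{1+4L\|g_k\|_{H_k}}}$.
> 2. $x_{k+1}=x_k-\eta_kH_kg_k$.
> 3. $v_k=s_k-\eta_kH_ky_k$.
> 4. $H_{k+1}=\eta_k^3\Big(\eta_kH_k+\dfrac{v_kv_k^\top}{\langle v_k,y_k\rangle}\Big)+(1-\eta_k^4)H_0$.

Lines 1 and 2 are the method of Agafonov et al. (2025) with $\theta=1$, up to a rescaling of $L$. An iteration costs one gradient and $\mathcal O(d^2)$ operations. The method is affine-invariant when $B_0$ is transformed together with the variables.

For functions with a Lipschitz Hessian, we regularize in the Euclidean norm.

> **Algorithm 2: Cubic SR1 with forgetting**
>
> **Requires:** $x_0\in\mathbb R^d$, a symmetric matrix $B_0$, $\alpha>0$, $M>0$. Set $W_0=0$. For $k=0,1,\dots$:
>
> 1. $B_k=B_0-W_k$.
> 2. $s_k\in\operatorname{argmin}_s\big\{\langle g_k,s\rangle+\frac12\langle B_ks,s\rangle+\frac M3\|s\|^3\big\}$ and $x_{k+1}=x_k+s_k$.
> 3. $\gamma_k=\alpha/(\alpha+2M\|s_k\|)$.
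> 4. $W_{k+1}=W_k^+:=\gamma_k\big(W_k+g_{k+1}g_{k+1}^\top/\rho_k\big)$.

Here $\widetilde B_k=B_k+M\|s_k\|I$, and the new term in line 4 is the SR1 correction (3).

## 3 Convergence Results

We begin with the function class used by Agafonov et al. (2025). Only the following consequence of semi-strong self-concordance (Hanzely et al., 2022) is needed.

**Assumption 1.** The Hessian is positive definite, and for all $x,y\in\mathbb R^d$,
$$
\nabla^2f(y)\preceq(1+L_{\rm semi}\|y-x\|_x)\,\nabla^2f(x).
$$

**Theorem 1.** *Let Assumption 1 hold, and let $4\nabla^2f(x)\preceq B_0$ on $\mathcal L$. Then Algorithm 1 with $L\ge L_{\rm semi}$ is well defined and monotone. For every $K\ge1$ and $D\ge\max_{k\le K}\|x_k-x_*\|_{B_0}$,*
$$
f(x_K)-f(x_*)\le\frac{150D^2+1400LD^3}{K^2}.
$$

The condition on $B_0$ is ordinary smoothness. One may take $B_0=4L_1I$. For logistic regression with data $a_1,\dots,a_n$ and regularizer $\frac\mu2\|x\|^2$, one may take $B_0=\frac1n\sum_ia_ia_i^\top+4\mu I$.

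The matrices $B_k$ may overestimate the Hessian by an arbitrary factor. In the notation of (2), the method guarantees only $\overline\alpha=0$ and $\underline\alpha=1$, for which (2) gives $\mathcal O(1/K)$.

The next class allows singular Hessians.

**Assumption 2.** The Hessian is $L_2$-Lipschitz on $\mathbb R^d$, and for all $x\in\mathcal L$,
$$
\alpha I\preceq B_0-\nabla^2f(x)\preceq2\alpha I .
$$

For a convex function with $L_1$-Lipschitz gradient, the second condition holds with $B_0=2L_1I$ and $\alpha=L_1$.

**Theorem 2.** *Let $f$ be convex and let Assumption 2 hold. Then Algorithm 2 with $M\ge L_2$ is well defined and monotone. For every $K\ge1$ and $D\ge\max_{k\le K}\|x_k-x_*\|$,*
$$
f(x_K)-f(x_*)\le\frac{600\,\alpha D^2+1600\,MD^3}{K^2}.
$$

The second term is the rate of the Cubic Newton method with exact Hessians (Nesterov and Polyak, 2006). The error of the initial matrix enters at the accelerated rate of Nesterov (1983).

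For example, let $D$ be the radius of $\mathcal L$ around $x_*$. Then Assumption 2 holds with $B_0=\nabla^2f(x_0)+6L_2DI$ and $\alpha=4L_2D$. One Hessian followed by SR1 updates thus gives the rate $\mathcal O(L_2D^3/K^2)$, independently of $L_1$.

**Corollary 1.** *In the setting of Theorem 2, let $f$ be $\mu$-strongly convex and let $\|x_k-x_*\|\le D$ for all $k$. For $0<\varepsilon\le\delta_0/2$, Algorithm 2 reaches $\delta_K\le\varepsilon$ within*
$$
\mathcal O\Big(\big(1+\sqrt{\alpha/\mu}\big)\log\frac{\delta_0}{\varepsilon}+\sqrt{MD/\mu}\Big)
$$
*iterations. Moreover, with $\Lambda=\alpha+\mu+M\sqrt{2\delta_0/\mu}$ and a universal constant $c$,*
$$
\|g_K\|\le\Big(\frac{c\,d\Lambda}{\mu K}\Big)^{K/2}\|g_0\|\qquad\text{for all }K\ge1 .
$$

For $\alpha=L_1$, the first term matches the lower bound for gradient-based methods in high dimension, which already holds for quadratics (Nemirovski and Yudin, 1983). The complexity is the *sum* of the standard bounds for one conjugate gradient solve and for the global phase of Cubic Newton.

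Without forgetting, our analysis loses only a logarithm. The Cubic SR1 method of Wang et al. (2024, Algorithm 1), applied to a smooth problem, takes the step in line 2 of Algorithm 2 with
$$
M=L_2,\qquad B_0=L_1I,\qquad B_{k+1}=C_k+L_2\|s_k\|I .
$$

**Corollary 2.** *Let $f$ be convex, with $L_1$-Lipschitz gradient and $L_2$-Lipschitz Hessian, where $L_2>0$. For $K\ge1$ and $D\ge\max_{k\le K}\|x_k-x_*\|$, this method satisfies*
$$
f(x_K)-f(x_*)=\mathcal O\Big(\frac{L_1D^2+L_2D^3\log(K+1)}{K^2}\Big).
$$

## 4 Adaptive Scheme

The proof of Theorem 1 uses $L\ge L_{\rm semi}$ only to secure two inequalities, and both can be checked during the run.

> **Algorithm 3: Adaptive SR1 with the CEQN stepsize**
>
> **Requires:** $x_0\in\mathbb R^d$, $H_0\succ0$, an initial guess $L=L_0>0$. For $k=0,1,\dots$:
>
> 1. Compute a trial point by lines 1–3 of Algorithm 1.
> 2. If $\Delta_k\ge\frac12\eta_k\|g_k\|_{H_k}^2$ and $\langle v_k,y_k\rangle>0$, accept it and perform line 4 of Algorithm 1.
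> 3. Otherwise discard it, set $L\leftarrow2L$ and $H_k\leftarrow H_0$, and return to line 1.

**Theorem 3.** *Let Assumption 1 hold, and let $4\nabla^2f(x)\preceq B_0$ on $\mathcal L$. Put $\nu=\lceil\log_2\max\{1,L_{\rm semi}/L_0\}\rceil$ and $\overline L=\max\{L_0,2L_{\rm semi}\}$. Algorithm 3 rejects at most $\nu$ trial points in total. With $D$ as in Theorem 1,*
$$
f(x_K)-f(x_*)\le\frac{150(1+\nu)D^2+1400\,\overline LD^3}{K^2}.
$$

## 5 Limited Memory

The matrix in Algorithm 2 has the form $W_k=\sum_iw_ip_ip_i^\top$ with $w_i>0$, so it can be stored as a list of pairs $(w_i,p_i)$. Line 4 appends the pair $(1/\rho_k,g_{k+1})$ and multiplies all weights by $\gamma_k$.

Limited-memory methods usually discard the oldest pair. We merge it instead. In *Algorithm 2 with memory $m$*, whenever the list has more than $m$ entries, its two oldest pairs are replaced by one:
$$
(w,p),\ (w',p')\ \longmapsto\ \Big(w+w',\ \frac{wp+w'p'}{w+w'}\Big). \tag{5}
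$$
If $B_0$ is a positive multiple of $I$, the step lies in the span of $g_k$ and the stored vectors. An iteration then costs $\mathcal O(md)$ operations plus a cubic subproblem in dimension at most $m+1$.

**Theorem 4.** *Under the assumptions of Theorem 2, Algorithm 2 with any memory $m\ge1$ satisfies*
$$
f(x_K)-f(x_*)\le\frac{2000\,M}{K^2}\Big(D+\frac{\alpha}{2M}\Big)^3 .
$$
*If $D$ bounds the radius of $\mathcal L$ around $x_*$ and $M=\max\{L_2,\alpha/D\}$, this is $\mathcal O((\alpha D^2+L_2D^3)/K^2)$.*

For nonconvex problems, we return a weighted average of the iterates. Define
$$
w_{i,k}=\frac1{\rho_{i-1}}\prod_{j=i-1}^{k-1}\gamma_j\quad(1\le i\le k),\qquad S_k=\sum_{i=1}^kw_{i,k},\qquad \overline x_k=\frac1{S_k}\sum_{i=1}^kw_{i,k}x_i . \tag{6}
$$
Both $S_k$ and $\overline x_k$ can be updated recursively.

**Theorem 5.** *Let $f$ have an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, where $L_1,L_2>0$. Let $F=f(x_0)-\inf f<\infty$ and $0<\varepsilon\le L_1^2/(2L_2)$. Run Algorithm 2, with full memory or any memory $m\ge1$, using*
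$$
B_0=3L_1I,\qquad\alpha=2L_1,\qquad M=L_1\sqrt{12L_2/\varepsilon}.
$$
*Stop at the first $K$ with $S_K\ge16L_1/\varepsilon^2$. Then $\|\nabla f(\overline x_K)\|\le\varepsilon$ and*
$$
K\le1+\max\Big\{\frac{13\sqrt{L_1F}}{\varepsilon},\ \frac{111\,F L_1^{1/2}L_2^{1/4}}{\varepsilon^{7/4}}\Big\}.
$$

This matches the $\varepsilon^{-7/4}$ complexity of restarted accelerated gradient descent (Li and Lin, 2022), with monotone iterates and no restarts.

## 6 Limitations

Our results show that the secant update can replace momentum. They do not lower the worst-case number of gradients achievable with momentum. Nesterov's method needs no regularity of the Hessian and has much smaller constants. Its bound also involves $\|x_0-x_*\|$, whereas ours, like (2), involve the radius of the trajectory. For $K\gg d$, the $\mathcal O(d/K^3)$ bound of Mokhtari and Patitucci (2026) is smaller than ours.

The proofs use the fact that SR1 only subtracts a rank-one term, so they do not cover BFGS. We assume exact arithmetic and exact solutions of the cubic subproblem, and we report no experiments.

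# Appendix

## A Other Related Works

The closest algorithms to ours are those of Wang et al. (2024, 2025). The combination of SR1 with a cubic step, identity (3), and the trace argument used in the second half of Corollary 1 all appear in their work. Enlarging the matrix so that it dominates the next Hessian is the correction strategy of Rodomanov and Nesterov (2021), which Ye et al. (2023) applied to SR1 near the solution. Rescaling before an update goes back to Oren and Luenberger (1974).

Distances in a changing norm are a standard tool for variable-metric methods (Combettes and Vũ, 2013). There the change of norm is an error to be bounded, whereas in (4) it produces the rate.

Karimi and Vavasis (2021) obtain $\mathcal O(1/k^2)$ for nonlinear conjugate gradients by switching to accelerated steps when progress is insufficient. Tyurin et al. (2026) report an $\varepsilon^{-1/2}$ bound for BFGS on linear-predictor objectives that satisfy a quadratic growth condition. In the nonconvex case, Marumo (2025) obtains $\mathcal O(d^{1/4}\varepsilon^{-13/8})$ with momentum. Mokhtari and Patitucci (2026) obtain $\mathcal O(\min\{d^{1/3}\varepsilon^{-3/2},\varepsilon^{-7/4}\})$ with finite-difference probes and online learning.

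Rule (5) is modelled on subgradient aggregation (Wolfe, 1975; Kiwiel, 1983). The passage from an averaged gradient to the gradient at an averaged point follows Li and Lin (2022) and Marumo and Takeda (2024).

## B Convergence Analysis

### B.1 Two Basic Lemmas

**Proof of Lemma 1.** (a) Put $E=\widetilde B_k-J_k\succ0$. Then $Es_k=-g_{k+1}$, so $\rho_k=\langle Es_k,s_k\rangle>0$. The Cauchy–Schwarz inequality for $E$ gives
$$
C_k-J_k=E-\frac{Es_ks_k^\top E}{\langle Es_k,s_k\rangle}\succeq0 .
$$

(b) Convexity gives $f(x_k)\ge f(x_{k+1})+\rho_k$, that is, $\rho_k\le\Delta_k$. It also gives $\langle g_k,u_k\rangle\ge\delta_k\ge\Delta_k$. Hence
$$
\|u_{k+1}\|_{\widetilde B_k}^2=\|u_k\|^2_{\widetilde B_k}-2\langle g_k,u_k\rangle+\|s_k\|^2_{\widetilde B_k}\le\|u_k\|^2_{\widetilde B_k}.
$$
By (3), replacing $\widetilde B_k$ with $C_k$ on the left subtracts $\langle g_{k+1},u_{k+1}\rangle^2/\rho_k$, which is at least $\delta_{k+1}^2/\Delta_k$. ∎

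All the convex rates will follow from an inequality of the form
$$
\delta_j^2\sum_{k=i}^{j-1}\frac1{\Delta_k}\le P+4MD^2\sum_{k=i}^{j-1}r_k . \tag{7}
$$
For a fixed $K$ with $\delta_K>0$, a *block* is a nonempty set
$$
\{k\le K:\ 2^p\delta_K\le\delta_k<2^{p+1}\delta_K\},\qquad p=0,1,\dots
$$
When $\delta_k$ is decreasing, every block is an interval $[i,j]$ with $\delta_j\ge\delta_i/2$.

**Lemma 2.** *Let $\delta_0>\dots>\delta_K\ge0$ and $\Delta_k=\delta_k-\delta_{k+1}$. Let $r_k\ge0$ satisfy $Mr_k^3\le3\Delta_k$, and put $T=3P+28MD^3$.*

*(a) If (7) holds for a pair $i<j$ with $\delta_j\ge\delta_i/2$, then $(j-i)^2\delta_i\le T$.*

*(b) If (7) holds for all $1\le i<j\le K$ and $\delta_1\le T$, then $\delta_K\le50T/K^2$.*

*Proof.* (a) Put $X=(j-i)^2\delta_i/2$. Since $\sum_{k=i}^{j-1}\Delta_k\le\delta_i/2$, the Cauchy–Schwarz and Hölder inequalities give
$$
\delta_j^2\sum_{k=i}^{j-1}\frac1{\Delta_k}\ge X,\qquad\sum_{k=i}^{j-1}r_k\le\Big(\frac{3X}M\Big)^{1/3}. \tag{8}
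$$
With $Z=\sqrt{192}\,MD^3\le14MD^3$, inequality (7) yields
$$
X\le P+X^{1/3}Z^{2/3}\le P+\tfrac13X+\tfrac23Z .
$$
Thus $2X\le3P+2Z\le T$.

(b) Assume $\delta_K>0$ and split $\{1,\dots,K\}$ into blocks. Consider the block $[i,j]$ with exponent $p$. By (a) and $\delta_i\le T$, its size is at most
$$
1+\sqrt{T/\delta_i}\le2\sqrt{T/\delta_i}\le2^{1-p/2}\sqrt{T/\delta_K}.
$$
Summing over $p\ge0$ gives $K\le7\sqrt{T/\delta_K}$. ∎

In the rest of the appendix, $V_k=\|u_k\|_{B_k}^2$.

### B.2 Method with the CEQN Stepsize

**Proof of Theorem 1.** Put $r_k=\|s_k\|_{B_k}=\eta_k\|g_k\|_{H_k}$. The stepsize solves $\eta_k(1+Lr_k)=1$, so $\widetilde B_k=(1+Lr_k)B_k$. We first prove by induction that
$$
x_k\in\mathcal L,\qquad\nabla^2f(x_k)\preceq B_k\preceq B_0 . \tag{9}
$$
This holds for $k=0$. Assume it for $k$, and drop the index from $\eta_k$, $r_k$ and $s_k$.

*Descent.* Since $\|s\|_{x_k}\le r$, Assumption 1 gives
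$$
\nabla^2f(x_k+ts)\preceq(1+tLr)B_k,\qquad 0\le t\le1. \tag{10}
$$
Hence $J_k\preceq(1+Lr/2)B_k\prec\widetilde B_k$. Taylor's formula with integral remainder gives
$$
\Delta_k\ge(1+Lr)r^2-\tfrac12r^2-\tfrac16Lr^3\ge\tfrac12(1+Lr)r^2=\tfrac12\|s\|^2_{\widetilde B_k}. \tag{11}
$$
In particular, $x_{k+1}\in\mathcal L$ and $Lr^3\le2\Delta_k$.

*The update.* By Lemma 1(a), $\rho_k>0$ and $C_k\succeq J_k\succ0$. A direct computation gives
$$
v_k=-\eta H_kg_{k+1},\qquad\langle v_k,y_k\rangle=\rho_k-\eta\|g_{k+1}\|_{H_k}^2 .
$$
For $\rho_k>0$, the last quantity is positive exactly when $C_k\succ0$. By the Sherman–Morrison formula, line 4 of Algorithm 1 reads
$$
H_{k+1}=\eta^3C_k^{-1}+(1-\eta^4)H_0 . \tag{12}
$$
Since $C_k^{-1}\succeq\eta H_k\succeq\eta H_0$, we obtain $H_{k+1}\succeq H_0$.

*The next Hessian.* Let $z=x_k+ts$ with $t\in[0,1]$. By (10), $\|x_{k+1}-z\|_z\le r\sqrt{1+Lr}$. Therefore
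$$
\nabla^2f(x_{k+1})\preceq\big(1+Lr\sqrt{1+Lr}\big)\nabla^2f(z)\preceq\eta^{-2}\nabla^2f(z).
$$
Integrating over $t$ gives $\eta^2\nabla^2f(x_{k+1})\preceq J_k\preceq C_k$. Also $H_0\preceq\frac14\nabla^2f(x_{k+1})^{-1}$, because $x_{k+1}\in\mathcal L$. Using (12) and $1-\eta^4\le4(1-\eta)$,
$$
H_{k+1}\preceq\Big(\eta+\frac{1-\eta^4}4\Big)\nabla^2f(x_{k+1})^{-1}\preceq\nabla^2f(x_{k+1})^{-1}.
$$
This completes the proof of (9).

*The rate.* By (9), $0\le V_k\le D^2$. By (12), $\eta^3B_{k+1}\preceq C_k$. Lemma 1(b) then gives
$$
\eta^3V_{k+1}\le(1+Lr)V_k-\frac{\delta_{k+1}^2}{\Delta_k}.
$$
Since $1-\eta^3\le3(1-\eta)\le3Lr$, it follows that
$$
V_{k+1}\le V_k+4LD^2r_k-\frac{\delta_{k+1}^2}{\Delta_k}. \tag{13}
$$
Summing from $i$ to $j-1$ proves (7) with $P=D^2$ and $M=L$. The segment $[x_*,x_1]$ lies in $\mathcal L$, so $\delta_1\le D^2/8$. Lemma 2(b) finishes the proof. ∎

### B.3 Cubic Method

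Here and in Section B.5, $r_k=\|s_k\|$ and $\widetilde B_k=B_k+Mr_kI$. We use two standard facts.

- For any symmetric $B_k$, a global minimizer of the cubic model satisfies $\widetilde B_ks_k=-g_k$ and $\widetilde B_k\succeq0$ (Cartis et al., 2011, Theorem 3.1).
- If the Hessian is $L_2$-Lipschitz, the second-order Taylor polynomial has error at most $\frac{L_2}6\|h\|^3$ at displacement $h$ (Nesterov and Polyak, 2006, Lemma 1).

The next lemma does not require convexity. It also covers limited memory.

**Lemma 3.** *Let Assumption 2 hold and $M\ge L_2$. Run Algorithm 2, allowing line 4 to choose any matrix with $0\preceq W_{k+1}\preceq W_k^+$. Then, for every $k$,*
$$
x_k\in\mathcal L,\qquad\nabla^2f(x_k)\preceq B_k\preceq B_0,\qquad W_k^+\preceq2\alpha I, \tag{14}
$$
$$
\Delta_k\ge\tfrac12\|s_k\|^2_{\widetilde B_k}+\tfrac13Mr_k^3,\qquad\tfrac12Mr_k^3\le\rho_k\le5\Delta_k . \tag{15}
$$

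*Proof.* The first two claims in (14) hold for $k=0$. Assume them for $k$, and put
$$
e=\langle(B_k-\nabla^2f(x_k))s_k,s_k\rangle\ge0 .
$$
The matrix $J_k$ is within $Mr_k/2$ of both $\nabla^2f(x_k)$ and $\nabla^2f(x_{k+1})$. Hence $\widetilde B_k\succ J_k$, and Lemma 1(a) gives
$$
e+\tfrac12Mr_k^3\le\rho_k\le e+\tfrac32Mr_k^3,\qquad C_k\succeq\nabla^2f(x_{k+1})-\tfrac12Mr_kI . \tag{16}
$$
By the Taylor bound,
$$
\Delta_k\ge\|s_k\|^2_{\widetilde B_k}-\tfrac12\langle\nabla^2f(x_k)s_k,s_k\rangle-\tfrac16Mr_k^3=\tfrac12\|s_k\|^2_{\widetilde B_k}+\tfrac12e+\tfrac13Mr_k^3 .
$$
This proves (15) and $x_{k+1}\in\mathcal L$.

Next, (3) gives
$$
B_0-W_k^+=\gamma_k(C_k-Mr_kI)+(1-\gamma_k)B_0 .
$$
By (16), Assumption 2 and the identity $(1-\gamma_k)\alpha=2\gamma_kMr_k$,
$$
B_0-W_k^+\succeq\nabla^2f(x_{k+1})+\big((1-\gamma_k)\alpha-\tfrac32\gamma_kMr_k\big)I\succeq\nabla^2f(x_{k+1}).
$$
Thus $W_k^+\preceq B_0-\nabla^2f(x_{k+1})\preceq2\alpha I$, and $\nabla^2f(x_{k+1})\preceq B_{k+1}\preceq B_0$. ∎

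**Proof of Theorem 2.** With full memory, $C_k=B_0-W_{k+1}/\gamma_k+Mr_kI$. By (14),
$$
B_{k+1}-C_k=\frac{2Mr_k}{\alpha}W_{k+1}-Mr_kI\preceq3Mr_kI .
$$
Also $\|u_k\|^2_{\widetilde B_k}\le V_k+Mr_kD^2$. Lemma 1(b) applies by (15) and gives
$$
V_{k+1}\le V_k+4MD^2r_k-\frac{\delta_{k+1}^2}{\Delta_k}. \tag{17}
$$

To bound $V_k$, use (14), Assumption 2 at $x_*$, and the Taylor bound at $x_*$:
$$
0\le V_k\le2\alpha\|u_k\|^2+\langle\nabla^2f(x_*)u_k,u_k\rangle\le2\alpha\|u_k\|^2+2\delta_k+\tfrac13M\|u_k\|^3 . \tag{18}
$$

The first cubic model bounds $f(x_0+s)-f(x_0)$ from above, and $s_0$ minimizes it. Evaluating the model at $s=-u_0$ gives
$$
\delta_1\le\tfrac12\langle(B_0-\nabla^2f(x_0))u_0,u_0\rangle+\Big(\frac{L_2}6+\frac M3\Big)\|u_0\|^3\le\alpha D^2+\tfrac12MD^3 . \tag{19}
$$
Hence $V_k\le P:=4\alpha D^2+\frac43MD^3$ for $1\le k\le K$. Summing (17) proves (7). Lemma 2(b) applies with $T=12\alpha D^2+32MD^3$. ∎

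**Proof of Corollary 1.** Fix $K$ with $\delta_K>0$, and split $\{0,\dots,K\}$ into blocks. All iterates of a block $[i,j]$ lie within
$$
D_i=\min\{D,\sqrt{2\delta_i/\mu}\}
$$
of $x_*$. By (17) and (18), inequality (7) holds on this block with $D_i$ in place of $D$ and $P=2\alpha D_i^2+2\delta_i+\frac13MD_i^3$. Lemma 2(a) gives
$$
(j-i)^2\le6+\frac{12\alpha}\mu+\frac{29MD_i^3}{\delta_i}. \tag{20}
$$

With $q_i=2\delta_i/(\mu D^2)$, we have
$$
\frac{MD_i^3}{\delta_i}=\frac{2MD}{\mu}\min\{q_i^{-1},q_i^{1/2}\}.
$$
The values $q_i$ of different blocks lie in different intervals of a geometric grid with ratio $2$. The square roots of these terms therefore sum to $\mathcal O(\sqrt{MD/\mu})$. If $\delta_K>\varepsilon$, there are at most $1+\log_2(\delta_0/\varepsilon)$ blocks. Adding their sizes proves the first claim.

For the second claim, (20) shows that every block has size $n$ with $n^2=\mathcal O(\Lambda/\mu)$. The steps that start in a block $[i,j]$ decrease $f$ by at most $\delta_i$ in total. By (15) and Hölder's inequality, their total length is at most $(3n^2\delta_i/M)^{1/3}$. Summing this geometric series over the blocks,
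$$
M\sum_{k<K}r_k=\mathcal O\big((M^2\Lambda\delta_0/\mu)^{1/3}\big)=\mathcal O(\Lambda).
$$

Taking traces in line 4 of Algorithm 2 and using (14) gives
$$
\sum_{k<K}\frac{\|g_{k+1}\|^2}{\rho_k}=\operatorname{tr}W_K+\sum_{k<K}\frac{2Mr_k}\alpha\operatorname{tr}W_{k+1}\le2d\alpha+4dM\sum_{k<K}r_k=\mathcal O(d\Lambda).
$$
Since $\rho_k\le\delta_k\le\|g_k\|^2/(2\mu)$, the ratios $\|g_{k+1}\|^2/\|g_k\|^2$ sum to $\mathcal O(d\Lambda/\mu)$. The arithmetic–geometric mean inequality bounds their product as claimed. ∎

**Proof of Corollary 2.** The derivation of (15) and (16) used only $B_k\succeq\nabla^2f(x_k)$ and $M\ge L_2$. By (16), the update $B_{k+1}=C_k+L_2r_kI$ preserves the first of these properties. Hence $V_k\ge0$, and Lemma 1(b) gives
$$
V_{k+1}\le V_k+2L_2D^2r_k-\frac{\delta_{k+1}^2}{\Delta_k}. \tag{21}
$$

We may assume $\delta_K>L_1D^2/K^2$. Since $\delta_0\le L_1D^2/2$, the set $\{0,\dots,K\}$ then splits into at most $2\log_2K$ blocks. For any $i<j$ in the same block, (8) and (21) give
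$$
V_j-V_i\le X^{1/3}\big(\sqrt{24}\,L_2D^3\big)^{2/3}-X\le4L_2D^3 .
$$
A step from one block to the next increases $V_k$ by at most $4L_2D^3$, because $r_k\le2D$. Therefore, for all $k\le K$,
$$
V_k\le P:=L_1D^2+16L_2D^3\log_2K .
$$
Summing (21) proves (7) with this $P$ and $M=L_2$. Lemma 2(b) finishes the proof. ∎

### B.4 Adaptive Method

**Proof of Theorem 3.** Suppose that $L\ge L_{\rm semi}$ at the start or just after a rejection. From then on, the run is Algorithm 1 started at a point of $\mathcal L$ with the matrix $H_0$. Since $\eta_k\|g_k\|_{H_k}^2=\|s_k\|^2_{\widetilde B_k}$, Section B.2 shows that both tests always pass. Hence there are at most $\nu$ rejections, and $L\le\overline L$ throughout.

Consider an accepted step. Let $L^{(k)}$ and $B_k$ be the constant and the matrix that it uses, and put $r_k=\|s_k\|_{B_k}$.

- The second test gives $\rho_k>0$, $C_k\succ0$ and (12). Thus $H_k\succeq H_0$ for all $k$.
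- The first test is the decrease condition of Lemma 1(b). It also gives $L^{(k)}r_k^3\le2\Delta_k$.

These are the only facts used to derive (13). So (13) holds with $L^{(k)}$ in place of $L$, except that each reset may add at most $D^2$ to $V_{k+1}$.

Put $\hat r_k=L^{(k)}r_k/\overline L$. Then $\overline L\hat r_k^3\le2\Delta_k$, and (7) holds with $\hat r_k$, $M=\overline L$ and $P=(1+\nu)D^2$. As before, $\delta_1\le D^2/8$, and Lemma 2(b) applies. ∎

### B.5 Limited-Memory Method

Merging by (5) subtracts the matrix
$$
\frac{ww'}{w+w'}(p-p')(p-p')^\top\succeq0
$$
from $W_k^+$, so Lemma 3 applies. Merging preserves the total weight of the list and the weighted sum of its vectors. These therefore equal $S_k$ and $G_k=\sum_{i=1}^kw_{i,k}g_i$, with the weights from (6).

Put $\ell=\alpha/(2M)$ and $t_k=r_k/\ell$, so that $\gamma_k=1/(1+t_k)$. Starting from $S_0=0$ and $G_0=0$,
$$
S_{k+1}=\gamma_k\Big(S_k+\frac1{\rho_k}\Big),\qquad G_{k+1}=\gamma_k\Big(G_k+\frac{g_{k+1}}{\rho_k}\Big).
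$$
Merging the entire list into one pair shows that $G_kG_k^\top/S_k\preceq W_k\preceq2\alpha I$ for $k\ge1$. Hence
$$
\|G_k\|^2\le2\alpha S_k . \tag{22}
$$
Also $1/\rho_k=S_{k+1}-S_k+t_kS_{k+1}$. With $\overline S_j=\max_{k\le j}S_k$, this gives
$$
\sum_{k=i}^{j-1}\frac1{\rho_k}\le\overline S_j\Big(1+\sum_{k=i}^{j-1}t_k\Big). \tag{23}
$$

**Proof of Theorem 4.** Put $Y_k=S_k\delta_k-\langle G_k,u_k\rangle$, so that $Y_0=0$. We have $\delta_{k+1}\le\langle g_{k+1},u_{k+1}\rangle$ by convexity, and $\delta_{k+1}\le\delta_k$. Therefore
$$
Y_{k+1}\le\gamma_k\big(Y_k-\langle G_k,s_k\rangle\big)\le\gamma_kY_k+(1-\gamma_k)\,\ell\,\|G_k\|,
$$
where we used $\gamma_kr_k=(1-\gamma_k)\ell$. By induction and (22), $Y_k\le\ell\,(2\alpha\overline S_j)^{1/2}$ for all $k\le j$.

Choose $k\le j$ with $S_k=\overline S_j$, and put $\widetilde D=D+\ell$. Then
$$
\overline S_j\delta_j\le S_k\delta_k=Y_k+\langle G_k,u_k\rangle\le\widetilde D\,(2\alpha\overline S_j)^{1/2}.
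$$
Thus $\delta_j^2\overline S_j\le2\alpha\widetilde D^2$. Combining this with (23) and $\rho_k\le\Delta_k$ gives
$$
\delta_j^2\sum_{k=i}^{j-1}\frac1{\Delta_k}\le2\alpha\widetilde D^2+4M\widetilde D^2\sum_{k=i}^{j-1}r_k .
$$
This is (7) with $\widetilde D$ in place of $D$. Since $\alpha=2M\ell\le2M\widetilde D$, we have
$$
T=6\alpha\widetilde D^2+28M\widetilde D^3\le40M\widetilde D^3 .
$$
By (19), $\delta_1\le T$. Lemma 2(b) finishes the proof. ∎

**Proof of Theorem 5.** Assumption 2 holds because $-L_1I\preceq\nabla^2f\preceq L_1I$. The parameters satisfy
$$
M\ge L_2,\qquad M\ell=L_1,\qquad \ell^2=\frac{\varepsilon}{12L_2}.
$$
Put $S_*=16L_1/\varepsilon^2$.

*Number of iterations.* Suppose that $S_k<S_*$ for all $k\le N$. By (15),
$$
\sum_{k<N}\rho_k\le5F,\qquad\sum_{k<N}t_k^3\le\frac{3F}{M\ell^3}=\frac{36L_2F}{L_1\varepsilon}.
$$
Applying the Cauchy–Schwarz and Hölder inequalities in (23) gives
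$$
\frac{N^2}{5F}\le2S_*\max\Big\{1,\ N^{2/3}\Big(\frac{36L_2F}{L_1\varepsilon}\Big)^{1/3}\Big\}.
$$
Solving for $N$ shows that the stopping index $K$ exists and obeys the stated bound.

*Growth of the steps.* From $W_k^+\preceq4L_1I$ we get
$$
\gamma_k\|g_{k+1}\|^2\le4L_1\rho_k\le4L_1\|g_{k+1}\|r_k,
$$
so $\|g_{k+1}\|\le4L_1\ell\,t_k(1+t_k)$. On the other hand, $B_{k+1}\succeq-L_1I$ gives
$$
\|g_{k+1}\|\ge(Mr_{k+1}-L_1)r_{k+1}=L_1\ell\,t_{k+1}(t_{k+1}-1).
$$
Together these imply $t_{k+1}\le2(1+t_k)$.

We claim that
$$
(t_k+2)S_k\le6S_*\qquad\text{for all }k<K. \tag{24}
$$
This is clear for $k=0$. If $k\ge1$ and $t_{k-1}\le1$, then $t_k\le4$ and (24) follows. If $t_{k-1}>1$, then (15) and the restriction on $\varepsilon$ give
$$
\frac1{\rho_{k-1}}\le\frac{2}{M\ell^3}=\frac{24L_2}{L_1\varepsilon}\le S_* .
$$
In that case $t_kS_k\le2(1+t_{k-1})S_k=2(S_{k-1}+1/\rho_{k-1})\le4S_*$, which again proves (24).

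*Accuracy of the output.* Put $U_k=\sum_{i\le k}w_{i,k}\|x_i-x_k\|^2$, with $U_0=0$. The inequality $\|a+b\|^2\le(1+\frac t2)\|a\|^2+(1+\frac2t)\|b\|^2$ with $t=t_k$ gives
$$
U_{k+1}\le\frac{1+t_k/2}{1+t_k}\,U_k+\frac{t_k/2}{1+t_k}\cdot2(t_k+2)\ell^2S_k .
$$
The right-hand side is a convex combination. By (24) and induction, $U_K\le12\ell^2S_*\le12\ell^2S_K$.

Now expand each $g_i$ around $\overline x_K$ and average with the weights $w_{i,K}/S_K$. The linear terms cancel. Since the weighted mean minimizes the weighted sum of squared distances,
$$
\Big\|\nabla f(\overline x_K)-\frac{G_K}{S_K}\Big\|\le\frac{L_2}{2S_K}\sum_{i\le K}w_{i,K}\|x_i-\overline x_K\|^2\le\frac{L_2U_K}{2S_K}\le6L_2\ell^2=\frac\varepsilon2 .
$$
Finally, (22) gives $\|G_K\|/S_K\le\sqrt{4L_1/S_*}=\varepsilon/2$. Hence $\|\nabla f(\overline x_K)\|\le\varepsilon$. ∎
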